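# The Spike-and-Slab Posterior Can Overestimate the Dimension of a Correctly Specified Network Eigenmodel by Any Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loyal and Chen showed that the spike-and-slab posterior of a generalized linear network eigenmodel overestimates the latent dimension by at most a constant factor, provided that the true eigenvalues stay bounded as the number of nodes $n$ grows. We give two limits on extending this guarantee. Both use the uniform prior on the latent positions and the Laplace slab of the original method. First, suppose that the Fisher information of an edge is not bounded away from zero, as in Bernoulli and Poisson models. For every $k\ge2$ and $A>0$, we construct a correctly specified one-dimensional model, with bounded linear predictors and an eigenvalue of order $\sqrt n$, in which the Bayes factor for dimension $k$ against each smaller dimension is at least $e^{An}$ with probability tending to one. Any prior on the dimension that prevents this error gives dimension $k$ vanishing posterior probability in all bounded models at this signal strength. Second, we construct sparse one-dimensional logistic models in which the posterior dimension exceeds a power of $n$. For suitable sparsity and truncation levels, any power below $1/7$ is possible.

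*Keywords:* Bayes Factor; Latent Space Model; Posterior Inconsistency; Rank Selection.

## 1 Introduction

Latent space models explain the edges of a network through observed covariates and unobserved positions of the nodes. In the eigenmodel (Hoff, 2008, 2009), the positions enter the linear predictor through a matrix $U\Lambda U^\top$, where $U$ has orthonormal columns and $\Lambda$ is diagonal. The rank of this matrix is read as the number of features that the covariates miss. It is therefore important to know whether a method can report features that do not exist.

Loyal and Chen (2023) studied this question for generalized linear network eigenmodels (GLNEMs) with a spike-and-slab Indian buffet process (SS-IBP) prior on $\Lambda$. Their Theorem 2 states that the posterior dimension is asymptotically at most $Cd_0$, where $d_0$ is the true dimension and $C$ depends only on one hyperparameter and on a bound $K_\lambda$ for the true eigenvalues. Lv, Tang and Zhang (2025) state a similar bound for a joint model of a network and its node attributes, and note that arguments of this kind do not reach $C=1$. For cross-validation in the logistic eigenmodel, the recent guarantee of Wang and Wang (2026) excludes only underestimation.

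The eigenvalue bound is restrictive. Because $U$ is orthonormal, it limits the sum of squares of all $n^2$ latent effects to $K_\lambda^2d_0$. In contrast, a low-rank signal emerges from the spectrum of dense noise only when its eigenvalues reach order $\sqrt n$ (Perry et al., 2018). Loyal and Chen motivate their assumptions as a bound on the linear predictor, which is a much weaker requirement. One might hope that this weaker requirement suffices, perhaps even with $C=1$.

We show that it does not suffice for any constant determined by the prior. Our first example has $d_0=1$, an intercept, and one covariate with three fixed values. It meets every assumption that Loyal and Chen place on the truth except the eigenvalue bound, yet the posterior dimension exceeds any prescribed number. The Bayes factor against the true dimension grows at any prescribed exponential rate, which yields an impossibility result for all priors on the dimension. Our second example shows that the overestimate can be polynomial in $n$ once edge probabilities may decay like $n^{-\alpha}$, however small $\alpha>0$ is.

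Posterior inconsistency for a number of components is known in other settings, including Dirichlet process mixtures (Miller and Harrison, 2013) and a principal component model in which each observation selects its own directions (Elvira, Chainais and Dobigeon, 2017). Our examples have a different cause: the uniform prior on $U$ acts as a penalty on the size of $U\Lambda U^\top$. Nakajima and Sugiyama (2011) studied such implicit shrinkage in Bayesian matrix factorization. That small rank can force a large norm in a partially observed matrix is also known (Gillis and Glineur, 2011; Razin and Cohen, 2020; Li, Luo and Lyu, 2020), and the triangular pattern in Section 3 is a $k\times k$ version of those examples. Our contribution is to show that this conflict controls the exact posterior in a fully observed, correctly specified network model.

Section 2 specifies the model and priors. Sections 3 and 4 treat bounded and sparse models, and Section 5 discusses what remains open. All proofs are in Appendix A.

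## 2 Generalized Linear Network Eigenmodels

We write $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms, and $\|\Lambda\|_0$ for the number of non-zero entries of $\Lambda$. Let
$$\bar{\mathcal V}_{r,n}=\{U\in\mathbb R^{n\times r}:U^\top U=I_r,\ U^\top\mathbf 1_n=0\},\qquad H=I_n-\mathbf 1_n\mathbf 1_n^\top/n .$$
The rows of $U$ are $u_1,\dots,u_n$, and $\mathbf e_h$ is a standard basis vector. A subscript $0$ marks the truth. An event holds *with high probability* if its probability under the truth tends to one.

### 2.1 Model Description

The edge variables $Y_{ij}=Y_{ji}$, $1\le i\le j\le n$, are independent with laws $P_{\eta_{ij}}$, where
$$\eta_{ij}=\beta^\top x_{ij}+M_{ij},\qquad M=U\Lambda U^\top,\qquad U\in\bar{\mathcal V}_{d,n}.$$
The covariates $x_{ij}$ lie in $\mathbb R^p$ with $p$ fixed. The law $P_\eta$ has density $\exp\{(y\theta-\psi(\theta))/\phi\}$ with respect to a fixed measure. Here $\phi$ is known, $\psi''>0$, and $\theta=\xi(\eta)$ is determined by the link function.

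**Assumption 1 (Regular link).** The map $\xi$ is continuously differentiable on $\mathbb R$, has $\xi'>0$, and takes values in the interior of the natural parameter space.

The Fisher information of one edge is $\mathcal I(\eta)=\psi''(\xi(\eta))\,\xi'(\eta)^2/\phi$.

**Assumption 2 (Information can be small).** $\inf_\eta\mathcal I(\eta)=0$.

Both assumptions hold for Bernoulli edges with the logistic, probit or complementary log-log link. They also hold for Poisson, negative binomial and Tweedie edges (with power in $(1,2)$) under the log link. Assumption 2 fails for Gaussian edges with the identity link.

Following Loyal and Chen, we call a true model *identifiable* if $U_0\in\bar{\mathcal V}_{d_0,n}$ and the node averages $n^{-1}\sum_jx_{ij}$ span $\mathbb R^p$.

### 2.2 Priors and Marginal Likelihoods

We impose the following condition throughout.

**Condition 1 (Prior).** The parameters $\beta$, $U$ and $\Lambda$ are independent. The law of $\beta$ is $N(0,\sigma_\beta^2I_p)$ with $\sigma_\beta$ fixed, and $U$ is uniform on $\bar{\mathcal V}_{d,n}$ with $d\le n-1$. Given their positions, the non-zero entries of $\Lambda$ are independent Laplace variables with scale $b$, where $1\le b\le Kn$ for a constant $K$.

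The QR construction of Loyal and Chen gives this law for $U$, because it is equivariant under orthogonal maps that fix $\mathbf 1_n$. Condition 1 leaves the prior $\pi_n$ of the dimension $\|\Lambda\|_0$ unrestricted.

By the *SS-IBP prior* we mean the special case in their theorem. It has $d=\lceil n^\gamma\rceil$, where we take $\gamma\in(0,1)$. Given independent variables
$$\nu_1\sim\operatorname{Beta}(1/d,\,d^{1+\delta}+1),\qquad \nu_2,\dots,\nu_d\sim\operatorname{Beta}(1/d,\,1),$$
with $\delta>0$ fixed, the eigenvalues are independently non-zero with probabilities $\nu_1\cdots\nu_h$, $h=1,\dots,d$.

Let $\Pi_r$ be the prior given dimension $r$. Under $\Pi_r$, we may take $U$ uniform on $\bar{\mathcal V}_{r,n}$ and $\Lambda$ of size $r\times r$. Let $\mathrm{LR}(\eta)$ be the likelihood ratio of the array $\eta$ against the true array $\eta_0$. Then
$$\Pi(\|\Lambda\|_0=r\mid Y)\propto\pi_n(r)Z_r,\qquad Z_r=\int\mathrm{LR}(\eta)\,d\Pi_r, \tag{1}$$
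and $Z_k/Z_r$ is the Bayes factor for dimension $k$ against dimension $r$.

## 3 Overestimation with Bounded Linear Predictors

### 3.1 Main Results

Our first theorem concerns Bayes factors, so it does not involve $\pi_n$.

**Theorem 1 (The Bayes Factor Can Favor Any Dimension at Any Exponential Rate).** *Suppose that Assumptions 1 and 2 and Condition 1 hold. Fix an integer $k\ge2$ and a number $A>0$. There is a sequence of identifiable GLNEMs with $d_0=1$ such that*

1. *$x_{ij}=(1,t_{ij})^\top$ and $\beta_0=(0,1)^\top$, where $t_{ij}$ takes three values that do not depend on $n$;*
2. *$\lambda_0=c_0\sqrt n$ for a constant $c_0>0$, and $\max_i|u_{0i}|=O(n^{-1/2})$;*
3. *with high probability, $Z_k\ge e^{An}\max_{0\le r<k}Z_r$.*

*The covariate values and the constants depend on $k$, $A$ and the edge distribution.*

The linear predictors in these models are bounded, and the latent effects tend to zero uniformly. The proof bounds $Z_r$, $r<k$, without using the prior on $(\beta,\Lambda)$. Hence the conclusion persists even if the one-dimensional model is given the true $\beta_0$ and $\lambda_0$.

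**Corollary 1 (No Constant Depending Only on the Prior).** *Under Assumptions 1 and 2 and the SS-IBP prior, for every $C\ge1$ there is a sequence of identifiable models with $d_0=1$ and properties 1 and 2 above such that*
$$\lim_{n\to\infty}\mathbb E_0\,\Pi(\|\Lambda\|_0>Cd_0\mid Y)=1 .$$

A natural response is to penalize dimensions more heavily. The next corollary gives the price of doing so.

**Corollary 2 (A Dichotomy for All Priors on the Dimension).** *Suppose that Assumptions 1 and 2 and Condition 1 hold. Fix $k\ge2$, and let $\pi_n$ be any sequence of priors, chosen without reference to the covariates, with $\pi_n(\{0,\dots,k-1\})>0$. Then one of the following holds.*

*(a) For some sequence of one-dimensional models as in Theorem 1, $\limsup_n\mathbb E_0\Pi(\|\Lambda\|_0\ge k\mid Y)=1$.*

*(b) For every sequence of true models with $x_{ij}$, $\beta_0$ and $M_{0,ij}$ uniformly bounded and $\|\Lambda_0\|_F=O(\sqrt n)$, we have $\mathbb E_0\Pi(\|\Lambda\|_0=k\mid Y)\to0$.*

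Case (b) includes models whose true dimension is $k$ and whose eigenvalues are arbitrarily large multiples of $\sqrt n$.

### 3.2 The Construction

The construction uses constants $\varepsilon,\zeta\in(0,1)$ and $t_1,t_2\in\mathbb R$. They are fixed in Appendix A.1, with $\mathcal I(t_2)\ll\mathcal I(t_1)\ll\mathcal I(0)$. Put
$$w=\mathcal I(t_1),\qquad S=\sqrt{n/w},\qquad m=\lfloor\zeta n\rfloor .$$
The *core* consists of $4k$ disjoint classes $I_h^\pm,J_h^\pm$, $1\le h\le k$, each with $m$ nodes. The other nodes form the *periphery*. Define
$$v_i=\begin{cases}\pm\varepsilon^{h},&i\in I_h^\pm,\\ \pm\varepsilon^{-h},&i\in J_h^\pm,\\0,&i\text{ peripheral},\end{cases}\qquad M_0=\frac Sm\,vv^\top. \tag{2}$$
A dyad joining $I_h^+\cup I_h^-$ to $J_{h'}^+\cup J_{h'}^-$ with $h\ge h'$ is called *triangular*. We set $t_{ij}=0$ on triangular dyads, $t_{ij}=t_1$ on dyads with a peripheral endpoint, and $t_{ij}=t_2$ on the remaining dyads.

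Informally, the most informative dyads show the lower triangle of the rank-one matrix $(\varepsilon^{h-h'})$. This is close to the lower triangle of $I_k$. Any completion of rank below $k$ must have a very large eigenvalue. The periphery shows no latent structure, so the corresponding eigenvector must nearly vanish there, which is exponentially unlikely under the uniform prior. The completion $I_k$ avoids this cost, and it errs only on dyads with little information.

## 4 Polynomial Overestimation in Sparse Networks

Theorem 1 fixes $k$ before $n$ grows. In sparse networks, a single sequence of models can make the posterior dimension diverge polynomially.

**Theorem 2 (The Posterior Dimension Can Be a Power of $n$).** *Consider Bernoulli edges with the logistic link and the SS-IBP prior. Fix $\alpha\in(0,1)$ and*
$$0<c<\min\{\alpha/5,\ (1-\alpha)/2,\ \gamma/2\}.$$
*There is a sequence of identifiable GLNEMs with $d_0=1$ such that, for large $n$,*

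1. *$x_{ij}\in\{1\}\times[-1,0]$, $\beta_0=(0,\log n)^\top$ and $M_{0,ij}\in\{-1,0,1\}$;*
2. *all edge probabilities lie in $[n^{-\alpha}/3,\,3/4]$, and $\lambda_0=n^{(1+\alpha)/2-c-o(1)}$;*
3. *with high probability, $\Pi(\|\Lambda\|_0\le n^c\mid Y)\le e^{-n/20}$.*

Taking $\alpha=5/7$ and $\gamma\ge2/7$ allows every $c<1/7$.

The example is a core of dense communities with a sparse periphery. Put $L=\log n$, $R=n^c$ and
$$k=\lceil R^2L^7\rceil,\qquad m=2k\left\lfloor\frac{n^{(1+\alpha)/2}}{2kRL^5}\right\rfloor,\qquad w=\frac{nRL^2}{m^2}. \tag{3}$$
The core has $m$ nodes, divided into equal communities $C_1,\dots,C_k$. Half of each community has $v_i=1$, the other half has $v_i=-1$, and peripheral nodes have $v_i=0$. We take $M_0=vv^\top$ and $x_{ij}=(1,t_{ij}/L)^\top$, where
$$t_{ij}=\begin{cases}0,&i,j\text{ in the same community},\\ t_1,&\text{exactly one of }i,j\text{ in the core},\\-\alpha L,&\text{otherwise},\end{cases}$$
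and $t_1<0$ solves $\mathcal I(t_1)=w$.

The mechanism differs from that of Section 3. Informally, a peripheral node whose position is drawn from the prior has a spurious latent effect on its edges to the core. In one dimension the data reject this effect, at a cost that grows at least linearly in $n$. If each community receives its own dimension, the effect splits into $k$ parts, each with a small signal-to-noise ratio $s$. Integrating over the node's position cancels the first-order cost $ks/2$ and leaves $O(ks^2)=o(1)$ per node.

## 5 Discussion

We have shown that the constant-factor guarantee for the posterior dimension does not extend from bounded eigenvalues to bounded linear predictors with a constant determined by the prior. In sparse logistic networks it does not extend with any constant. Corollary 2 shows that changing the prior on the dimension only trades one error for another. This suggests revisiting the uniform prior on $U$, which assigns exponentially small mass to latent structure carried by a minority of the nodes.

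These are worst-case results. The constants in Theorem 1 are very large, and we do not claim that the exponent in Theorem 2 is optimal. The examples do not cover Gaussian edges with the identity link, or dense networks with eigenvalues of order $n$. They also leave open whether, in bounded models, a guarantee holds at all signal strengths with a constant that depends on the covariate effects.

## Appendix A: Proofs of Main Results

Sections A.1 and A.2 prove the results of Sections 3 and 4, using four lemmas from Section A.3. The division into a testing bound and a prior mass bound is standard (Ghosal and van der Vaart, 2007). Throughout, $n$ is sufficiently large, $C$ denotes a constant independent of $n$, and $\Delta_{ij}=\eta_{ij}-\eta_{0,ij}$.

Let $D(\eta,\eta')=-\log\int\sqrt{dP_\eta\,dP_{\eta'}}$. In natural parameters,
$$D=\phi^{-1}\left\{\tfrac12\psi(\theta)+\tfrac12\psi(\theta')-\psi\big(\tfrac{\theta+\theta'}2\big)\right\}.$$
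By Assumption 1 and Taylor's theorem, as $t\to0$,
$$D(\eta,\eta+t)\sim\frac{\mathcal I(\eta)t^2}8,\qquad \mathrm{KL}(P_\eta,P_{\eta+t})\sim\frac{\mathcal I(\eta)t^2}2,\qquad \operatorname{Var}_\eta\log\frac{dP_{\eta+t}}{dP_\eta}\sim\mathcal I(\eta)t^2, \tag{4}$$
uniformly for $\eta$ in a compact set. All three quantities are at most $Ct^2$ when $\eta$ and $t$ are bounded.

Write $z_i=\sqrt n\,u_i$. We call $U\in\bar{\mathcal V}_{r,n}$ *$\omega$-spread* if, for every unit vector $e\in\mathbb R^r$, every set of at least $n/4$ nodes contains $i,j$ with $e^\top(z_i-z_j)>\omega$. This is vacuous for $r=0$.

We use two Gaussian inequalities (Davidson and Szarek, 2001). The singular values of an $N\times r$ standard Gaussian matrix with $r\le N$ lie between $\sqrt N-\sqrt r-t$ and $\sqrt N+\sqrt r+t$, and each bound fails with probability at most $e^{-t^2/2}$. A 1-Lipschitz function of such a matrix exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

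### A.1 Proofs of Theorem 1 and Corollaries 1 and 2

**Proof of Theorem 1.**

*Step 1: choice of constants.* We fix the constants in the following order. None depends on $n$.

1. Let $B=A+90k^2+1$ and $\omega=e^{-5(B+4)}$.
2. Partition the ball of radius $\sqrt{8k}$ in $\mathbb R^k$ into $N_1$ cells of diameter at most $\omega^2/(16\sqrt{8k})$. Put $Q=160N_1\omega^{-2}\sqrt{8(B+3)}$.
3. Choose $\tau\in(0,1)$ such that a $k\times k$ matrix $F$ is non-singular whenever its entries are bounded by $2kQ$ in absolute value and $|F_{hh'}-\mathbf 1\{h=h'\}|\le2\tau$ for all $h\ge h'$. Such a $\tau$ exists by compactness, since $\det F=1$ when $\tau=0$.
4. Partition the ball of radius $\sqrt{2k}$ in $\mathbb R^k$ into $N_2$ cells of diameter at most $\tau/(4Q\sqrt{2k})$.
5. By Assumption 2, choose $t_1$ with $w=\mathcal I(t_1)\le\mathcal I(0)\tau^2/\{128N_2^2(B+3)\}$.
6. Choose $\varepsilon\in(0,\tau]$ with $8k^2\varepsilon^2\mathcal I(0)\le w$, and put $\zeta=\varepsilon^2/(64k)$.
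7. By Assumption 2, choose $t_2$ with $\mathcal I(t_2)\le w\varepsilon^{4k}/(16k^2)$.

The periphery then has at least $n/2$ nodes. The vector $v$ in (2) sums to zero, and
$$\lambda_0=\|M_0\|_F=2S\sum_{h=1}^k(\varepsilon^{2h}+\varepsilon^{-2h})\le4k\varepsilon^{-2k}S. \tag{5}$$
Properties 1 and 2 follow. The node averages of $t_{ij}$ on $I_1^+$ and $I_2^+$ differ by $2mt_2/n\ne0$, so the model is identifiable.

*Step 2: with high probability, $Z_k\ge e^{-90k^2n}$.* Apply Lemma 2 with $\ell=S/n$ and $\mathcal W=[-1,1]^{n\times k}$. Let row $i$ of $G^*$ be $\pm\sqrt{n/m}\,\mathbf e_h$ for $i\in I_h^\pm\cup J_h^\pm$, and zero on the periphery. Then
$$\|G^*\|_F^2=4kn,\qquad\mathbb P(\Gamma\in\mathcal W)\ge e^{-kn/2},\qquad\|G\|_F^2\le9kn .$$
In particular, $\ell\|G\|_F^2=o(n)$.

We have $HG=G^*+HW$, and the rows of $HW$ have norm at most $2\sqrt k$. Hence $M=\ell HGG^\top H$ has entries of size $O(n^{-1/2})$, and $\|M\|_F\le9kS$. On a triangular dyad, $\ell G^*G^{*\top}$ differs from $M_0$ by at most $\varepsilon S/m$. On such a dyad, therefore,
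$$|M_{ij}-M_{0,ij}|\le\frac Sm\left(\varepsilon+4\sqrt{k\zeta}+4k\zeta\right)\le\frac{2\varepsilon S}m .$$

We now use (4) to bound the Kullback–Leibler divergence from the truth to the model with parameters $(\beta_0,M)$, up to a factor $1+o(1)$. There are at most $4k^2m^2$ triangular dyads, and they contribute at most $8k^2\varepsilon^2\mathcal I(0)S^2\le n$. Since $M_0$ vanishes on dyads with a peripheral endpoint, (5) shows that the other dyads contribute at most
$$w\|M\|_F^2+\mathcal I(t_2)\|M_0\|_F^2\le(81k^2+1)n .$$
By (4), the variance of $\log\mathrm{LR}$ is $O(n)$ uniformly in $W$. The same bound holds for the variance of its average over $W$. Chebyshev's inequality gives
$$\mathbb E_W\log\mathrm{LR}\ge-(81k^2+2)n-o_P(n).$$

On bounded sets, the derivative of $\log\mathrm{LR}$ in $\eta_{ij}$ is at most $C(1+|Y_{ij}|)$ in absolute value. Replacing $\mathrm{LR}$ by the quantity $\mathrm{LR}_-$ of Lemma 2 thus costs $o_P(1)$. The lemma gives
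$$\log Z_k\ge-(81k^2+2+5k/2)n-o_P(n),$$
which proves the claim.

*Step 3: a family of tests.* We use the tests of Lemma 4 on two kinds of rectangles $I\times J$. The true predictor is constant on each.

- *Peripheral rectangles.* Here $I$ and $J$ are disjoint sets of at least $n/(20N_1)$ peripheral nodes each. The shifts are $t=\pm\omega^2QS/(8n)$.
- *Triangular rectangles.* Here $I\subset I_h^\sigma$ and $J\subset J_{h'}^{\sigma'}$ for some $h\ge h'$ and signs $\sigma,\sigma'$, and each set has at least $m/(2N_2)$ nodes. The shifts are $t=\pm\tau S/(2m)$.

Both shifts tend to zero. By (4), the error exponents of these tests are at least $1+o(1)$ times
$$\frac n8\left(\frac{\omega^2Q}{160N_1}\right)^2\qquad\text{and}\qquad\frac{\mathcal I(0)\tau^2n}{128N_2^2w},$$
respectively. Both expressions are at least $(B+3)n$, so every test has both error probabilities at most $e^{-(B+2)n}$. Let $\Phi$ be the maximum of these tests. There are at most $2\cdot3^n$ of them, so $\mathbb E_0\Phi\to0$.

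Fix $r<k$, an $\omega$-spread $U\in\bar{\mathcal V}_{r,n}$, and arbitrary $\beta$ and $\Lambda$. We regard $\mathbb R^r$ as a subspace of $\mathbb R^k$. The next two steps find a listed rectangle and shift $t$ with $\Delta_{ij}/t\ge1$ throughout the rectangle. Lemma 4 then gives
$$\mathbb E_\eta(1-\Phi)\le e^{-(B+2)n}. \tag{6}$$

*Step 4: the case $\|\Lambda\|_{op}\ge QS$.* Since $\sum_i\|z_i\|^2\le kn$, at most $n/8$ nodes have $\|z_i\|>\sqrt{8k}$. Call a cell of the first partition *heavy* if it contains $z_i$ for at least $n/(8N_1)$ peripheral nodes. At least $n/2-n/8-n/8=n/4$ peripheral nodes lie in heavy cells.

Apply the spread property to these nodes, in the direction of an eigenvector of $\Lambda$ with largest absolute eigenvalue. This gives $i,i'$ with $\|\Lambda(z_i-z_{i'})\|\ge\omega\|\Lambda\|_{op}$. A second application, in the direction of $\Lambda(z_i-z_{i'})$, gives $j,j'$ among the same nodes with
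$$(z_i-z_{i'})^\top\Lambda(z_j-z_{j'})\ge\omega^2\|\Lambda\|_{op}. \tag{7}$$

Between peripheral nodes, $\Delta_{ij}=f(z_i,z_j)$, where
$$f(z,z')=(\beta-\beta_0)^\top(1,t_1)^\top+z^\top\Lambda z'/n .$$
The left side of (7) is $n$ times an alternating sum of four values of $f$. One of these values therefore has absolute value at least $\omega^2\|\Lambda\|_{op}/(4n)$. Moving both of its arguments within their cells changes $f$ by at most $\omega^2\|\Lambda\|_{op}/(8n)$. On this pair of heavy cells, $f$ thus has constant sign and absolute value at least $\omega^2QS/(8n)$. Even if the two cells coincide, they contain disjoint sets of at least $n/(20N_1)$ peripheral nodes each. These sets form the required rectangle.

*Step 5: the case $\|\Lambda\|_{op}<QS$.* Put $y_i=\sqrt m\,u_i$. Since $\sum_i\|y_i\|^2\le km$, at least half of the nodes in each core class have $\|y_i\|\le\sqrt{2k}$. For each class, choose a cell of the second partition that contains at least $m/(2N_2)$ of its nodes, and choose one of those nodes as a representative. Denote the representatives by $i_h^\pm\in I_h^\pm$ and $j_h^\pm\in J_h^\pm$, and define
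$$F_{hh'}=\frac1{4S}\,(y_{i_h^+}-y_{i_h^-})^\top\Lambda\,(y_{j_{h'}^+}-y_{j_{h'}^-}).$$

The matrix $F$ has rank at most $r<k$ and entries bounded by $2kQ$. By the choice of $\tau$, some $h\ge h'$ has $|F_{hh'}-\mathbf 1\{h=h'\}|>2\tau$. As $\varepsilon\le\tau$, it follows that $|F_{hh'}-\varepsilon^{h-h'}|>\tau$. The covariate is constant on triangular dyads, so $\beta$ cancels in the identity
$$F_{hh'}-\varepsilon^{h-h'}=\frac m{4S}\sum_{\sigma,\sigma'\in\{\pm\}}\sigma\sigma'\,\Delta_{i_h^\sigma j_{h'}^{\sigma'}} .$$
One of the four terms therefore has $|\Delta|>\tau S/m$. Replacing its endpoints by nodes from the same classes and cells changes $\Delta$ by at most $\tau S/(2m)$. This gives the required triangular rectangle and completes the proof of (6).

*Step 6: conclusion.* By Lemma 3, the prior probability that $U$ is not $\omega$-spread is at most $e^{-Bn}$. Fubini's theorem and (6) give
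$$\mathbb E_0[(1-\Phi)Z_r]=\int\mathbb E_\eta(1-\Phi)\,d\Pi_r\le2e^{-Bn},\qquad r<k.$$
By Markov's inequality, $\max_{r<k}Z_r\le e^{-(B-1)n}$ with high probability. Since $B-1=A+90k^2$, Step 2 finishes the proof. ∎

**Proof of Corollary 1.** Apply Theorem 1 with $A=1$ and an integer $k>C$. By (1) and Lemma 1, with high probability,
$$\Pi(\|\Lambda\|_0<k\mid Y)\le e^{-n}/\pi_n(k)\to0.\qquad∎$$

**Proof of Corollary 2.** Let $\rho_n=\pi_n(k)/\pi_n(\{0,\dots,k-1\})$. Suppose first that $\rho_n\ge e^{-(A-1)n}$ along a subsequence, for some $A>1$. Along that subsequence, the models of Theorem 1 satisfy $\Pi(\|\Lambda\|_0<k\mid Y)\le e^{-n}$ with high probability. This is (a).

Otherwise, $n^{-1}\log\rho_n\to-\infty$. Take true models as in (b), and fix $r<k$. The set where $\|\beta-\beta_0\|\le1/n$ and $\|\Lambda\|_{op}\le1$ has $\Pi_r$-probability at least $n^{-C}$. On this set the predictors are bounded and $\sum\Delta_{ij}^2=O(n)$, so the mean and variance of $\log\mathrm{LR}$ are $O(n)$. Jensen's and Chebyshev's inequalities give $Z_r\ge e^{-Cn}$ with high probability. Since $\mathbb E_0Z_k=1$,
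$$\Pi(\|\Lambda\|_0=k\mid Y)\le\rho_nZ_k\big/\min_{r<k}Z_r\to0$$
in probability. This is (b). ∎

### A.2 Proof of Theorem 2

Here $\psi(\eta)=\log(1+e^\eta)$ and $\mathcal I=\psi''$, and $\log\mathrm{LR}$ is 1-Lipschitz in each $\eta_{ij}$. Because $|\psi'''|\le\psi''$,
$$\mathrm{KL}(P_\eta,P_{\eta+t})\le\tfrac12\mathcal I(\eta)t^2e^{|t|},\qquad D(\eta,\eta+t)\ge\frac{\mathcal I(\eta)}{8e}\min(t^2,1). \tag{8}$$
The second bound also uses that $D(\eta,\eta+t)$ increases with $|t|$ on each side of zero.

*Step 1: orders of magnitude.* Put $\ell=mL/n$ and $s=mw\ell/k=RL^3/k$. By (3) and the restrictions on $c$, we have $m/k\to\infty$, $k\le d$, and
$$m\sim\frac{n^{(1+\alpha)/2}}{RL^5},\qquad w\sim R^3L^{12}n^{-\alpha}\to0 .$$
The inequality $c<(1-\alpha)/2$ gives
$$k\ell L^j\to0\quad\text{for every fixed }j. \tag{9}$$
The definitions and the inequality $c<\alpha/5$ give
$$ks^2\le\frac1L,\qquad n^{-\alpha}km^2L^2=o(n),\qquad mw=o(\sqrt n),\qquad\frac{m^2}k\ge wm^2=nRL^2. \tag{10}$$
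Since $\lambda_0=m$ and $t_1=-(\alpha-3c+o(1))L$, properties 1 and 2 hold. The node average of $t_{ij}/L$ tends to $-\alpha+3c$ on the core and to $-\alpha$ on the periphery, so the model is identifiable.

*Step 2: a data-dependent center.* Let $\tilde Y_{ij}=Y_{ij}-\mathbb E_0Y_{ij}$. For $i\in C_h$, let row $i$ of $G^*$ be $v_i\ell^{-1/2}\mathbf e_h$. For peripheral $j$, let
$$G^*_{jh}=\sqrt\ell\sum_{i\in C_h}v_i\tilde Y_{ij}.$$
Write $G_P^*$ for the block of peripheral rows, $n'=n-m$, and $T=\|G_P^*\|_F^2$. The entries of $G_P^*$ are independent and centered, with variance $s$ and fourth moment at most $3s^2+\ell s$.

The following statements hold with high probability.

- The entries of $G_P^*$ are at most $L$, and its column sums at most $L\sqrt n$, in absolute value. This follows from Bernstein's inequality and a union bound, since $s\le1$ and the summands are bounded by $\sqrt\ell\le1/L$.
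- $|T-n'ks|\le\sqrt n$, since $\operatorname{Var}T\le nk(3s^2+\ell s)=o(n)$.
- $\|G_P^*\|_{op}\le\sqrt n$, since $\mathbb E_0\|G_P^{*\top}G_P^*\|_F^2\le kn^2s^2+kn(3s^2+\ell s)+k^2ns^2=o(n^2)$.
- There are at most $3mnw$ core–periphery edges, by Chebyshev's inequality.

We work on this event, which depends only on the core–periphery dyads.

Let $\mathcal W$ be the set of matrices whose core entries lie in $[-1/n,1/n]$ and whose peripheral block has entries bounded by $L$, column sums bounded by $L\sqrt n$, and operator norm at most $3\sqrt n$. This set is symmetric. For a standard Gaussian matrix, the peripheral restrictions hold with probability at least $1-1/n$ and are independent of the core restrictions. In the notation of Lemma 2, it follows that
$$\log\mathbb P(\Gamma\in\mathcal W)\ge-CkmL=-o(n),\qquad\mathbb E_WW_{jh}^2\le1+2/n\quad(j\text{ peripheral}).$$
Moreover, $\|G^*\|_F^2=n/L+T$ and $\|G\|_{op}\le5\sqrt n$. Hence $\ell\|G\|_F^2=o(n)$, and $M=\ell HGG^\top H$ satisfies $\|M\|_F^2\le Ckm^2L^2$.

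The column means of $G$ are at most $3L/\sqrt n$ in absolute value. Omitting both the centering and the core entries of $W$ therefore changes each entry of $M$ by $O\{(\sqrt\ell+k\ell)L^2/\sqrt n\}$. By (9), uniformly over $\mathcal W$,
$$M_{ij}=\begin{cases}v_iv_j+o(n^{-1/2}),&i,j\text{ in the same community},\\ \sqrt\ell\,v_iG_{jh}+o(n^{-1/2}),&i\in C_h,\ j\text{ peripheral},\\ o(1),&\text{on all other dyads}.\end{cases} \tag{11}$$

*Step 3: $\log Z_k\ge-o_P(n)$.* At the parameter $(\beta_0,M)$ we have $\Delta=M-M_0$ and
$$\log\mathrm{LR}=\sum_{i\le j}\left\{\Delta_{ij}\tilde Y_{ij}-\mathrm{KL}(P_{\eta_{0,ij}},P_{\eta_{ij}})\right\}.$$

First consider the dyads that do not join the core to the periphery. On these, $|\Delta_{ij}|\le2$, and (10) and (11) give
$$\sum\mathcal I(\eta_{0,ij})\Delta_{ij}^2\le o(m^2/n)+Cn^{-\alpha}\left(\|M\|_F^2+m^2\right)=o(n).$$
By (8), their divergences sum to $o(n)$. Their residuals are independent of the core–periphery data. Given those data, $\sum(\mathbb E_W\Delta_{ij})\tilde Y_{ij}$ is thus centered with variance $o(n)$. These dyads contribute $o_P(n)$ to $\mathbb E_W\log\mathrm{LR}$.

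On a core–periphery dyad, the derivative of the log-likelihood is at most $Y_{ij}+Cw$ in absolute value when $|\Delta_{ij}|\le1$. Dropping the remainders in (11) therefore costs $o(n^{-1/2}mnw)=o(n)$. After doing so, the linear terms sum to $\sum_{j,h}G^*_{jh}G_{jh}$, whose average over $W$ is $T$. By (8), the divergences sum to at most $\frac s2e^{2L\sqrt\ell}\sum_{j,h}G_{jh}^2$. In both sums, $j$ ranges over the periphery.

Replacing $\mathrm{LR}$ by $\mathrm{LR}_-$ costs at most $1/n$. Lemma 2 now gives
$$\log Z_k\ge\frac T2-\frac s2e^{2L\sqrt\ell}\,(T+n'k+2k)-o_P(n).$$
Substituting $T=n'ks+O(\sqrt n)$ cancels the leading terms and leaves
$$\log Z_k\ge-Cn\left(ks^2+ksL\sqrt\ell\right)-o_P(n).$$
By (10), $ks^2\to0$ and $ks\le\sqrt k$. By (9), $ksL\sqrt\ell\le L\sqrt{k\ell}\to0$. This proves the claim.

*Step 4: a set of large prior probability.* For $r\le R$, call $(\beta,\Lambda,U)$ *regular* if
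$$\|\beta\|\le n,\qquad\|\Lambda\|_{op}\le n^3,\qquad\sum_{i\in\text{core}}\|u_i\|^2\le1,\qquad U\text{ is }\omega\text{-spread with }\omega=e^{-25}.$$
Under $\Pi_r$, the first, second and fourth requirements each fail with probability at most $e^{-n}$, by Condition 1 and Lemma 3.

For the third, represent $U$ as $H\Gamma(\Gamma^\top H\Gamma)^{-1/2}$, where $\Gamma$ is an $n\times r$ standard Gaussian matrix. The singular values of $H\Gamma$ are distributed as those of an $(n-1)\times r$ standard Gaussian matrix. The smallest is therefore at least $\sqrt n/2$, except with probability $e^{-n/10}$. The Frobenius norm of the core rows of $H\Gamma$ is 1-Lipschitz in $\Gamma$ and has mean at most $\sqrt{mr}=o(\sqrt n)$. It is therefore at most $\sqrt n/2$, except with probability $e^{-n/10}$. Together these bounds imply the third requirement. Thus
$$\Pi_r(\text{not regular})\le3e^{-n/10},\qquad r\le R. \tag{12}$$

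*Step 5: regular parameters are far from the truth.* Put $D(\eta)=\sum_{i\le j}D(\eta_{0,ij},\eta_{ij})$. We claim that every regular parameter satisfies
$$D(\eta)\ge c_1nRL^2 \tag{13}$$
for an absolute constant $c_1>0$.

Within each community, match the nodes with $v_i=1$ to those with $v_i=-1$. This gives $m/2$ disjoint pairs $q=(i,i')$, and we put $y_q=u_i-u_{i'}$. Call $q$ *short* if $\|y_q\|\le4/\sqrt m$, and *weak* if $\|\Lambda y_q\|\le\sqrt m/2$. Since $\sum_q\|y_q\|^2\le2$, all but at most $m/8$ pairs are short.

Suppose that at least $m/4$ pairs are weak, so that at least $m/8$ are both weak and short. Take two such pairs $q\ne q'$ in one community. The alternating sum of $\Delta$ over the four dyads between them equals $y_q^\top\Lambda y_{q'}-4\le-2$. One of these dyads therefore has $|\Delta|\ge1/2$. By convexity, the number of such sets $\{q,q'\}$ is at least a constant multiple of $m^2/k$, and different sets use disjoint dyads. On these dyads $|\eta_{0,ij}|=1$, so (8) and (10) give (13).

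Otherwise, at least $m/4$ pairs are not weak. Fix such a pair $q=(i,i')$ and put $e=\Lambda y_q/\|\Lambda y_q\|$. By the spread property, fewer than $n/4$ nodes have $|e^\top z_j|\le\omega/2$. Hence at least $n/2$ peripheral nodes $j$ satisfy
$$|\Delta_{ij}-\Delta_{i'j}|=|y_q^\top\Lambda u_j|\ge\frac\omega4\sqrt{\frac mn}.$$
In total, at least $mn/8$ distinct core–periphery dyads have $|\Delta|\ge(\omega/8)\sqrt{m/n}$. By (8), $D(\eta)$ is at least a constant multiple of $wm^2=nRL^2$. This proves (13).

*Step 6: conclusion.* Regular parameters have $O(nR)$ coordinates, each bounded by a power of $n$. The map from these coordinates to $\eta$ has a Lipschitz constant that is polynomial in $n$. The set of regular arrays $\eta$ therefore contains an $n^{-2}$-net in the maximum norm with at most $e^{CnRL}$ points.

At each net point, $\mathbb E_0\sqrt{\mathrm{LR}(\eta)}=e^{-D(\eta)}$, so
$$\mathbb P_0\{\mathrm{LR}(\eta)>e^{-D(\eta)}\}\le e^{-D(\eta)/2}.$$
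By (13), a union bound and the Lipschitz property of $\log\mathrm{LR}$, with high probability every regular parameter has $\mathrm{LR}\le\exp(1-c_1nRL^2)$.

By (12) and Fubini's theorem, the contribution of the other parameters to $\sum_{r\le R}\pi_n(r)Z_r$ has expectation at most $3e^{-n/10}$. Markov's inequality now gives
$$\sum_{r\le R}\pi_n(r)Z_r\le e^{-n/15}$$
with high probability. Step 3 and Lemma 1 give $\pi_n(k)Z_k\ge e^{-o_P(n)}$. Property 3 follows from (1). ∎

### A.3 Auxiliary Lemmas

**Lemma 1.** *Under the SS-IBP prior, $\pi_n(k)\ge e^{-Ck\log n}$ for $1\le k\le d$, where $C$ depends only on $\delta$.*

*Proof.* Requiring exactly the first $k$ eigenvalues to be non-zero, as in the prior mass calculation of Loyal and Chen, gives
$$\pi_n(k)\ge\mathbb E[\nu_1^k(1-\nu_1)^d]\,(\mathbb E\nu_2^k)^{k-1}.$$
Here $\mathbb E\nu_2^k=1/(1+kd)$. With $\kappa=d^{1+\delta}$, the density of $\nu_1$ is at least $d^{-1}(1-\nu)^\kappa$. For $\nu\le x=1/\{2(\kappa+d)\}$ we have $(1-\nu)^{\kappa+d}\ge1/2$. The first factor is therefore at least $x^{k+1}/\{2d(k+1)\}$, and the result follows. ∎

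**Lemma 2.** *Suppose that Condition 1 holds, the covariates are bounded, and $\|\beta_0\|=O(\log n)$. Let $1\le k\le n-1$ and $\ell>0$, and let $\Gamma$ be an $n\times k$ standard Gaussian matrix. Let $W$ have the law of $\Gamma$ conditioned on a bounded set $\mathcal W=-\mathcal W$ of positive measure. For any $G^*\in\mathbb R^{n\times k}$, which may depend on $Y$, put $G=G^*+W$. Then*
$$\log Z_k\ge\mathbb E_W\left[\log\mathrm{LR}_-(\ell HGG^\top H)-\ell\|G\|_F^2\right]-\tfrac12\|G^*\|_F^2+\log\mathbb P(\Gamma\in\mathcal W)-Ck\log^2n,$$
*where $\mathrm{LR}_-(M)$ is the infimum of $\mathrm{LR}(\eta)$ over arrays with $\max_{i,j}|\eta_{ij}-\beta_0^\top x_{ij}-M_{ij}|\le n^{-3}$.*

*Proof.* Fix $Y$. The law of $\ell H\Gamma\Gamma^\top H$ is invariant under conjugation by orthogonal maps that fix $\mathbf 1_n$. It is therefore the law of $U\Lambda'U^\top$, where $U$ is uniform on $\bar{\mathcal V}_{k,n}$ and independent of the non-negative diagonal matrix $\Lambda'$.

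Draw $(\beta,\Lambda)$ from $\Pi_k$, independently of $(U,\Lambda')$. Since $1\le b\le Kn$, the event
$$\|\beta-\beta_0\|\le n^{-4},\qquad\|\Lambda-\Lambda'\|_{op}\le n^{-4}$$
has conditional probability at least $\exp(-\operatorname{tr}\Lambda'-Ck\log^2n)$ given $(U,\Lambda')$. On this event, the likelihood ratio of $(\beta,\Lambda,U)$ is at least $\mathrm{LR}_-(U\Lambda'U^\top)$. As $\operatorname{tr}(\ell H\Gamma\Gamma^\top H)\le\ell\|\Gamma\|_F^2$, we obtain
$$Z_k\ge e^{-Ck\log^2n}\,\mathbb E\Psi(\Gamma),\qquad\Psi(\Gamma)=e^{-\ell\|\Gamma\|_F^2}\,\mathrm{LR}_-(\ell H\Gamma\Gamma^\top H).$$
Translating the Gaussian density gives
$$\mathbb E\Psi(\Gamma)=\mathbb E\left[\Psi(G^*+\Gamma)\exp\{-\langle G^*,\Gamma\rangle-\|G^*\|_F^2/2\}\right].$$
Restrict this expectation to $\mathcal W$, apply Jensen's inequality, and use $\mathbb E_WW=0$. ∎

**Lemma 3.** *Let $U$ be uniform on $\bar{\mathcal V}_{r,n}$ with $1\le r\le n/20-1$, and let $\omega\in(0,1)$. The probability that $U$ is not $\omega$-spread is at most $24^n\omega^{n/5}$. In particular, it is at most $e^{-Bn}$ when $\omega=e^{-5(B+4)}$ and $B>0$.*

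*Proof.* Let $q=\lceil n/4\rceil$. For a set $\mathcal T$ of $q$ nodes, let $P_{\mathcal T}$ be the orthogonal projection onto the vectors that are supported on $\mathcal T$ and sum to zero. If $U$ is not $\omega$-spread, then $\|P_{\mathcal T}Ue\|\le\omega$ for some $\mathcal T$ and some unit vector $e$. Fix an $\omega$-net of the unit sphere with at most $(3/\omega)^r$ points. Some net point $e'$ then has $\|P_{\mathcal T}Ue'\|\le2\omega$.

For fixed $e'$, the vector $Ue'$ is uniform on the unit sphere of $\mathbf 1_n^\perp$. Thus $\|P_{\mathcal T}Ue'\|^2$ has the beta distribution with parameters $(q-1)/2$ and $(n-q)/2$. Both parameters are at least one. The normalizing beta integral is at least $2^{-n}$, as one sees by integrating over $[1/4,3/4]$. Hence
$$\mathbb P(\|P_{\mathcal T}Ue'\|\le2\omega)\le2^n(2\omega)^{q-1}\le4^n\omega^{q-1}.$$
A union bound over $\mathcal T$ and $e'$ gives $24^n\omega^{q-1-r}\le24^n\omega^{n/5}$. The last assertion follows from $24<e^4$. ∎

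**Lemma 4.** *Suppose that Assumption 1 holds. Let $E$ be a set of dyads on which $\eta_{0,ij}$ equals a constant $\bar\eta$, and let $t\ne0$. There is a test $\varphi$ with values in $\{0,1\}$ such that*
$$\mathbb E_0\varphi\le e^{-|E|D(\bar\eta,\bar\eta+t)},\qquad\mathbb E_\eta(1-\varphi)\le e^{-|E|D(\bar\eta,\bar\eta+t)},$$
*where the second bound holds for every array $\eta$ with $\Delta_{ij}/t\ge1$ on $E$.*

*Proof.* Reject when the likelihood ratio of $P_{\bar\eta+t}^{\otimes E}$ to $P_{\bar\eta}^{\otimes E}$ is at least one. Markov's inequality, applied to the square root of this ratio and to its reciprocal, gives both bounds for these two simple hypotheses. The rejection region has the form $\{\operatorname{sign}(t)\sum_EY_{ij}\ge y\}$. The family $P_\eta$ has a monotone likelihood ratio, so moving any $\eta_{ij}$ further in the direction of $t$ can only increase the probability of rejection. ∎
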